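\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathbb B}
\newcommand{\K}{\mathcal K}
\newcommand{\T}{\mathcal T}
\newcommand{\G}{\mathcal G}
\newcommand{\Ls}{\mathcal L}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Primal Dual Prox Method for Non-Smooth Optimization\\ in Every Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study regularized empirical loss minimization when the predictor is bounded in an arbitrary norm and the examples are bounded in the dual norm. The known $O(1/T)$ methods need a favorable norm. For a general one their constants grow polynomially with the dimension, and the best rate without such growth has been $O(1/\sqrt T)$. We show that the rate $1/T$ is attainable in every norm, for every convex regularizer and every convex Lipschitz loss, up to logarithmic factors. Smooth losses admit the rate $1/T^2$. Here $T$ counts rounds that each return $n+d$ linear measurements of the $n\times d$ data matrix, as many as one primal dual gradient. Both rates are optimal in this model, even among randomized methods. With matrix-vector products alone we obtain $T^{-3/4}$ and $T^{-3/2}$, while deterministic methods cannot improve the exponents in $T^{-1/2}$ and $T^{-1}$. The main step is a sketching theorem that yields a preconditioner in any finite-dimensional normed space. Our bounds concern access to the data, not running time.
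\end{abstract}

\section{Introduction}

Many learning methods fit a linear predictor $w$ by minimizing an empirical loss plus a regularizer. The regularizer determines a norm in which $w$ is bounded, and the natural scale for the examples is the dual norm. This normalization says only that all predictions $\ip{x_i}{w}$ are bounded. It does not depend on coordinates.

Yang, Mahdavi, Jin and Zhu~\cite{YMJZ} sought a method with rate $O(1/T)$ for non-smooth losses and general non-smooth regularizers. Their primal dual prox method (Pdprox), like the method of Chambolle and Pock~\cite{CP}, has this rate with a Euclidean constant. Under the natural normalization that constant can be of order $\sqrt d$, already for the $\ell_\infty$ regularizer. Mirror methods remove the loss when the unit ball carries a strongly convex function of small range, and Sherman~\cite{Sherman} removed it for the cube. This leaves a basic question: is the fast rate a feature of special geometries, or is it available for every regularizer?

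We prove that it is available for every regularizer. A small random sketch of the data always determines a quadratic form that is bounded on the unit ball and, up to a small additive error, dominates the second moment of the predictions. Pdprox in this metric converges at the rate $\widetilde O(1/T)$. The sketch measures a few examples accurately, many examples coarsely, and uses all scales in between. Beyond convexity and boundedness, its analysis uses only that the space has dimension $d$.

Section~\ref{sec:rel} discusses earlier work and Section~\ref{sec:not} fixes the model. Section~\ref{sec:main} gives the method and its analysis, and Section~\ref{sec:low} gives the lower bounds. Technical proofs are in the appendices.

\section{Related Work}\label{sec:rel}

\paragraph{Convex-concave optimization}
Smoothing~\cite{Nesterov}, mirror prox~\cite{Nemirovski} and primal dual splitting~\cite{CP,YMJZ} converge at the rate $1/T$, with constants that depend on a strongly convex function on the domain. Diagonal preconditioning~\cite{PC} and area convexity~\cite{Sherman} adapt this function to the data. They use the absolute values of the entries and are tied to a coordinate system.

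\paragraph{Optimization in general norms}
Conditional gradient methods work in every norm, with rate $1/T$ for smooth losses~\cite{Jaggi} and $1/\sqrt T$ after smoothing a Lipschitz loss~\cite{Lan}. To our knowledge these were the best rates valid in all norms with at most polylogarithmic dependence on $n$ and $d$. Affine invariant acceleration~\cite{AGJ} depends on a regularity constant that can be polynomial in $d$. For smooth functions given by a black box, acceleration is impossible on a high-dimensional cube~\cite{GN}. We therefore have to use the linear structure of the predictions.

\paragraph{Faster rates in special geometries}
Karmarkar, O'Carroll and Sidford~\cite{KOS1,KOS2} obtained the rate $\widetilde O(T^{-3/2})$ in matrix-vector products for Euclidean problems with bounded Frobenius norm, and for ball-simplex and simplex-simplex games. Matching lower bounds for these games appear in~\cite{KS,WF}. Theorem~\ref{thm:low} shows that this rate does not extend to all norms and regularizers.

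\paragraph{Sketching and convex geometry}
Preconditioners from a given dictionary can be learned from matrix-vector products~\cite{JLMSST}. A general norm supplies no such dictionary. Plain sampling of examples works when the predictors have small worst-case Rademacher complexity~\cite{RV,SST}, and our Lemma~\ref{lem:half} is that argument. Our contribution is to force this condition in an arbitrary norm, by subtracting a model of the data learned from few measurements. We use Pisier's $K$-convexity bound~\cite{Pisier} and convexified packing~\cite{AMST}. Lemma~\ref{lem:cover} is in the spirit of the logarithmic duality of entropy in~\cite{Milman}, and we claim no novelty for it.

\section{Notations and Definitions}\label{sec:not}

Let $\|\cdot\|$ be any norm on $\R^d$, with unit ball $\B$ and dual norm $\|\cdot\|_*$. The rows of $X\in\R^{n\times d}$ are the examples, and $\|x_i\|_*\le1$. On $\R^n$ put $\ip uv_n=u^\top v/n$ and $\|v\|_n^2=\ip vv_n$. The problem is
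\begin{equation}\label{eq:prob}
\min_w\ \Ls(w)=f(Xw)+R(w),
\end{equation}
where $f$ is convex and $R$ is proper, closed and convex with domain in $\B$. We call $f$ \emph{Lipschitz} or \emph{smooth} if it is $1$-Lipschitz or $1$-smooth for $\|\cdot\|_n$. Other constants follow by scaling. The norm, $f$ and $R$ are known, and $X$ is unknown.

\begin{definition}
In a \emph{round}, an algorithm chooses $n+d$ linear functionals of $X$ and receives their values. In a \emph{matrix-vector round} it chooses $w,\alpha$ and receives $Xw$ and $X^\top\alpha$. Computation between rounds is unrestricted.
\end{definition}

Since $\min(n,d)$ rounds reveal $X$, the regime of interest is $T\ll\min(n,d)$.

\begin{definition}
A positive semidefinite matrix $H$, with $\|w\|_H^2=w^\top Hw$, is a \emph{$(\Lambda,\delta)$-metric} for $X$ if
\[
\|w\|_H^2\le\Lambda\|w\|^2\quad\text{and}\quad \|Xw\|_n^2\le\|w\|_H^2+\delta\|w\|^2\qquad\text{for all }w .
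\]
\end{definition}

The letters $c,C$ denote positive absolute constants. Fix a failure probability $\zeta\le1/2$ and let $\ell=\log(2ndT/\zeta)$. We write $a\lesssim a'$ for $a\le C\ell^Ca'$. An event has \emph{high probability} if it fails with probability at most $e^{-C\ell}$, where $C$ can be made as large as needed. The letter $g$ denotes a standard Gaussian vector.

For $m\times d$ matrices, $\ip DB$ is the trace inner product and $D_F$ consists of the rows indexed by $F$. Define
\[
\K_m=\{D:\ \|d_i\|_*\le1\text{ for all rows }d_i\},\qquad
\T_m=\{B:\ \E\|B^\top g\|^2\le1\},\qquad
\G(D)=\E\|D^\top g\|_* .
\]
We call the members of $\T_m$ \emph{tests}. The rows of a test lie in $\B$, by Jensen's inequality. We use the following classical results, with $\kappa=C\log(2d)$.

\begin{enumerate}
\item[(F1)] \emph{$K$-convexity}~\cite{Pisier}. For measurable $w:\R^m\to\B$, the matrix $\E[g\,w(g)^\top]$ lies in $\kappa\T_m$. Taking $w(g)$ to attain $\|D^\top g\|_*$ gives
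\begin{equation}\label{eq:K}
\G(D)\le\kappa\max_{B\in\T_m}\ip DB .
\end{equation}
\item[(F2)] \emph{The $\ell$-position} of Figiel, Tomczak-Jaegermann and Pisier~\cite{Pisier}. After a linear change of coordinates, $\E\|g\|_*^2=1$ and $b:=(\E\|g\|^2)^{1/2}\le\kappa d$. Our upper bounds are stated invariantly, so we prove them in these coordinates. Then $\|w\|_2\le\|w\|$ and $\|x\|_*\le\|x\|_2\le b\|x\|_*$.
\item[(F3)] \emph{Dual Sudakov inequality}~\cite{LT}. For any norm $|\cdot|$, a Euclidean ball of radius $r$ is covered by $\exp(C(r\,\E|g|/t)^2)$ balls of $|\cdot|$-radius $t$.
\item[(F4)] \emph{Low $M^*$ estimate}~\cite{Gordon}. If $\Gamma$ is an $h\times d$ standard Gaussian matrix, then with probability $1-Ce^{-ch}$ every $x\in\ker\Gamma$ satisfies $\|x\|_2\le Cb\|x\|_*/\sqrt h$.
\item[(F5)] \emph{Shattering and entropy}~\cite{ABCH}. A set $V\subset[-6,6]^m$ $\tau$-shatters $F\subset[m]$ if there are levels $s_i$ such that, for all signs $\sigma_i$, some $v\in V$ has $\sigma_i(v_i-s_i)\ge\tau$ on $F$. If no set of more than $q$ indices is $\tau/4$-shattered, where $\tau\le 6$, then $V$ has an $\ell_\infty$ net of radius $\tau$ and log-cardinality at most $C(1+q)\log^2(Cm/\tau)$.
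\end{enumerate}

\section{A Primal Dual Prox Method in Every Norm}\label{sec:main}

\subsection{Non-Smooth Optimization}

A Lipschitz loss has the form $f(v)=\max_\alpha\{\ip\alpha v_n-Q(\alpha)\}$, where $Q$ is closed and convex with domain in $\{\|\alpha\|_n\le1\}$. This covers averages of hinge, absolute, quantile and $\epsilon$-insensitive losses, with or without further convex constraints on the dual variables. Problem~\eqref{eq:prob} becomes $\min_w\max_\alpha\Psi(w,\alpha)$ with
\[
\Psi(w,\alpha)=\ip\alpha{Xw}_n-Q(\alpha)+R(w).
\]

\subsection{The Proposed Method}

Algorithm~\ref{alg:pd} is the iteration of~\cite{YMJZ,CP} with the primal step taken in a metric $H$.

\begin{algorithm}[ht]
\caption{Pdprox in a $(\Lambda,\delta)$-metric $H$}\label{alg:pd}
\begin{algorithmic}[1]
\STATE Set $w_0=0$, $\beta_0=0$ and $\gamma=(\Lambda+4\delta N)^{-1/2}$.
\FOR{$t=1,\dots,N$}
\STATE $\alpha_t=\arg\max_\alpha\ \ip\alpha{Xw_{t-1}}_n-Q(\alpha)-\frac1{2\gamma}\|\alpha-\beta_{t-1}\|_n^2$
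\STATE $w_t\in\arg\min_w\ \ip{\alpha_t}{Xw}_n+R(w)+\frac\gamma2\|w-w_{t-1}\|_H^2$
\STATE $\beta_t=\alpha_t+\gamma X(w_t-w_{t-1})$
\ENDFOR
\STATE Return the averages $\widehat w$ and $\widehat\alpha$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:sk} constructs $H$. It uses seminorms $\Phi_{m,\lambda}$ and thresholds $\tau_{m,\lambda}$, supplied by Lemma~\ref{lem:struct}, that do not depend on the data.

\begin{algorithm}[ht]
\caption{Learning the metric, with parameter $k$}\label{alg:sk}
\begin{algorithmic}[1]
\STATE Set $J=\max(0,\lfloor\log_2(n/k)\rfloor)$, $\eta=1/(J+2)$, $n_j=2^{-j}n$ and $S_0=[n]$.
\STATE Form $S_{j+1}$ by keeping each element of $S_j$ independently with probability $1/2$. Write $q_j(v)^2=n_j^{-1}\sum_{i\in S_j}v_i^2$.
\FOR{$j=0,\dots,J-1$}
\STATE Set $\lambda=n_j/k$ and $h=\lceil C(\ell/\eta^2+b/\lambda)\rceil$.
\STATE For each $i\in S_j$, measure $\Gamma_ix_i$ and $\Gamma_i'x_i$ with fresh $h\times d$ standard Gaussian matrices.
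\STATE Let $P_j$ have rows $p_i$ with $\|p_i\|_*\le1$ and $\Gamma_ip_i=\Gamma_ix_i$.
\STATE Let $Y$ have rows $h^{-1}\Gamma_i'^{\top}\Gamma_i'(x_i-p_i)$.
\STATE Choose $M_j\in3\K_{|S_j|}$ with $\Phi_{|F|,\lambda}((Y-M_j)_F)\le\tau_{|F|,\lambda}$ for all $F\subset S_j$ with $|F|\ge\lambda$. If there is none, set $M_j=0$.
\ENDFOR
\STATE Read the examples in $S_J$, and return the form
\[
\|w\|_H^2=C(J+1)\Big[q_J(Xw)^2+\sum_{j<J}\big(q_j(P_jw)^2+q_j(M_jw)^2\big)\Big].
\]
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}

\begin{theorem}\label{thm:main}
For every norm, every problem~\eqref{eq:prob} and every $T\ge4$, a randomized algorithm using $T$ rounds returns $\widehat w$ such that, with probability at least $1-\zeta$,
\[
\Ls(\widehat w)-\min\Ls\ \lesssim\
\begin{cases}1/T&\text{if $f$ is Lipschitz,}\\ 1/T^2&\text{if $f$ is smooth.}\end{cases}
\]
With $T$ matrix-vector rounds, the same holds with $T^{-3/4}$ and $T^{-3/2}$, respectively. For Lipschitz losses the bounds also hold for the duality gap.
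\end{theorem}

The hidden factors do not depend on the norm, the loss or the regularizer. The theorem rests on the following sketching result.

\begin{theorem}\label{thm:sketch}
For every norm and every integer $1\le k\le T$ there is $\Lambda\lesssim1$ such that, for each $X\in\K_n$, the following hold with probability at least $1-\zeta$.
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg:sk} returns a $(\Lambda,\Lambda/k)$-metric. It uses $\lesssim n+kd$ non-adaptive measurements, each the inner product of one example with a known vector.
\item[(b)] A $(\Lambda,\Lambda/\sqrt k)$-metric can be computed from $\lesssim k$ non-adaptive products $X^\top\alpha$.
\end{enumerate}
\end{theorem}

\subsubsection{Analysis of Algorithm~\ref{alg:pd}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The optimality condition for $\alpha_t$ and the definition of $\beta_t$ give
\begin{align*}
\Psi(w_t,\alpha)-\Psi(w_t,\alpha_t)&\le\tfrac1\gamma\ip{\beta_t-\beta_{t-1}}{\alpha-\alpha_t}_n\\
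&\le\tfrac1{2\gamma}\big(\|\alpha-\beta_{t-1}\|_n^2-\|\alpha-\beta_t\|_n^2\big)+\tfrac\gamma2\|X(w_t-w_{t-1})\|_n^2 .
\end{align*}
The optimality condition for $w_t$ gives
\[
\Psi(w_t,\alpha_t)-\Psi(w,\alpha_t)\le\tfrac\gamma2\big(\|w-w_{t-1}\|_H^2-\|w-w_t\|_H^2-\|w_t-w_{t-1}\|_H^2\big).
\]
Since $\|w_t-w_{t-1}\|\le2$, the terms in $w_t-w_{t-1}$ add up to at most $2\gamma\delta$. Summing and using convexity, for all feasible $w,\alpha$,
\begin{equation}\label{eq:gap}
\Psi(\widehat w,\alpha)-\Psi(w,\widehat\alpha)\le\frac1N\Big(\frac1{2\gamma}+\frac\gamma2(\Lambda+4\delta N)\Big)=\frac{\sqrt{\Lambda+4\delta N}}N .
\end{equation}

For smooth $f$ we use the accelerated scheme in~\cite{Tseng}. Put $\varphi(w)=f(Xw)$, $\theta_t=2/(t+2)$ and $v_0=0$, and take any feasible $w_0$. Let $u_t=(1-\theta_t)w_t+\theta_tv_t$ and
\[
v_{t+1}\in\arg\min_v\ \ip{\nabla\varphi(u_t)}v+R(v)+\tfrac{\theta_t}2\|v-v_t\|_H^2,\qquad w_{t+1}=(1-\theta_t)w_t+\theta_tv_{t+1}.
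\]
The value $\varphi(w_{t+1})$ exceeds the linearization at $u_t$ by at most $\frac12\theta_t^2(\|v_{t+1}-v_t\|_H^2+4\delta)$. Let $w_*$ be a minimizer and $e_t=\Ls(w_t)-\Ls(w_*)$. Convexity and the optimality of $v_{t+1}$ give
\[
e_{t+1}\le(1-\theta_t)e_t+\tfrac12\theta_t^2\big(\|w_*-v_t\|_H^2-\|w_*-v_{t+1}\|_H^2+4\delta\big).
\]
Divide by $\theta_t^2$ and sum, using $\theta_0=1$ and $(1-\theta_t)/\theta_t^2\le1/\theta_{t-1}^2$. This yields
\begin{equation}\label{eq:smooth}
e_N\le2(\Lambda+4\delta N)/(N+1)^2 .
\end{equation}

An iteration of either method takes two matrix-vector rounds. Set $N=\lfloor T/4\rfloor$, and apply Theorem~\ref{thm:sketch} with the largest $k$ whose measurement bound fits in $T/2$ rounds. Then $T\lesssim k$, and \eqref{eq:gap} and \eqref{eq:smooth} give all four rates. If no $k$ fits, then $T\lesssim1$, and it suffices to use the $(0,1)$-metric $H=0$.
\end{proof}

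\subsubsection{Analysis of Algorithm~\ref{alg:sk}}

The next lemma is the core of the paper. It provides a seminorm that is small on Gaussian noise, yet controls the Gaussian complexity of every matrix with bounded rows. The norm $\G$ itself would not do. On noise with independent entries of variance $\lambda^2$ it has order $\lambda\sqrt m$, and we need $\sqrt{\lambda m}$.

\begin{lemma}\label{lem:struct}
For $1\le\lambda\le m\le n$ there are a seminorm $\Phi_{m,\lambda}$ on $\R^{m\times d}$ and a number $\tau_{m,\lambda}\lesssim\sqrt{\lambda m}$ with two properties.
\begin{enumerate}
\item[(a)] $\G(D)\lesssim\sqrt{\lambda m}+\Phi_{m,\lambda}(D)$ for all $D\in\K_m$.
\item[(b)] If $\Xi$ is a centered Gaussian matrix with covariance at most $\lambda^2I$, then $\Phi_{m,\lambda}(\Xi)\le\tau_{m,\lambda}$ except with probability $e^{-Cm\ell}$, for any prescribed constant $C$.
\end{enumerate}
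\end{lemma}

A matrix with small Gaussian complexity on all subsets of rows can be subsampled.

\begin{lemma}\label{lem:half}
Let $m\le n$, $\nu\ge1$ and $1\le1/\eta\lesssim1$. Let $D\in6\K_m$ satisfy $\G(D_F)\le\sqrt{\nu|F|}$ for all $F\subset[m]$, and let $S$ be a uniformly random subset of $[m]$. For some $s\lesssim\nu$, with high probability,
\[
\|Dw\|_2\le(1+\eta)\sqrt2\,\|D_Sw\|_2+\sqrt s\qquad\text{for all }w\in\B .
\]
\end{lemma}

Matrix-vector products let us control the complexity of the full set of rows.

\begin{lemma}\label{lem:mv}
Let $A\in\K_m$ with $m\le n$, and let $k\le T$. From $\lesssim k$ products $A^\top g$ with independent Gaussian vectors, one can find $M\in\K_m$ with $\G(A-M)\lesssim m/\sqrt k$ with high probability.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sketch}]
(a) With high probability $|S_j|\lesssim n_j$ for all $j\le J$. Hence $\|w\|_H^2\lesssim1$ on $\B$. Level $j$ uses $2h|S_j|\lesssim n_j+kd$ measurements, and reading $S_J$ takes $\lesssim kd$.

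Fix $j<J$ and put $e_i=x_i-p_i$. By (F4), $\|e_i\|_2\le Cb/\sqrt h$ for all $i\in S_j$ with high probability. Condition on the vectors $e_i$ and $\Gamma_i'e_i$. The restriction of $\Gamma_i'$ to $e_i^\perp$ is still standard Gaussian. So row $i$ of $Y$ equals $\theta_ie_i+\xi_i$, where
\[
\theta_i=\frac{\|\Gamma_i'e_i\|_2^2}{h\|e_i\|_2^2},
\]
and the $\xi_i$ are independent centered Gaussians with covariance at most $\theta_i\|e_i\|_2^2I/h$. If $e_i=0$, take $\theta_i=1$ and $\xi_i=0$. By chi-square concentration and the choice of $h$, with high probability all $\theta_i$ lie in $[(1+\eta)^{-1},1+\eta]$ and all these covariances are at most $\lambda^2I$.

Let $E$ have rows $\theta_ie_i$, so that $E\in3\K_{|S_j|}$. There are at most $n^m$ sets $F$ of size $m$. By Lemma~\ref{lem:struct}(b), $E$ therefore satisfies the constraints defining $M_j$ with high probability. Then $D=E-M_j$ lies in $6\K_{|S_j|}$ and satisfies $\Phi_{|F|,\lambda}(D_F)\le2\tau_{|F|,\lambda}$ for $|F|\ge\lambda$. Lemma~\ref{lem:struct}(a) gives
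\[
\G(D_F)\lesssim\sqrt{\lambda|F|}.
\]
For $|F|<\lambda$ this follows from $\G(D_F)\le6|F|$. Given $S_j$, the matrix $D$ is independent of $S_{j+1}$. By Lemma~\ref{lem:half}, for all $w\in\B$,
\begin{equation}\label{eq:half}
q_j(Dw)\le(1+\eta)\,q_{j+1}(Dw)+\sqrt{\delta_0},\qquad \delta_0\lesssim\lambda/n_j=1/k .
\end{equation}

The bounds on $\theta_i$ give
\begin{align*}
q_j(Xw)&\le q_j(P_jw)+(1+\eta)\big(q_j(M_jw)+q_j(Dw)\big),\\
q_{j+1}(Dw)&\le q_{j+1}(M_jw)+(1+\eta)\big(q_{j+1}(Xw)+q_{j+1}(P_jw)\big).
\end{align*}
Combining these with \eqref{eq:half} and $q_{j+1}\le\sqrt2q_j$,
\[
q_j(Xw)\le(1+\eta)^3q_{j+1}(Xw)+C\big(q_j(P_jw)+q_j(M_jw)+\sqrt{\delta_0}\big).
\]
Iterate, using $(1+\eta)^{3J}\le e^3$, and apply the Cauchy--Schwarz inequality. On $\B$ we obtain
\[
\|Xw\|_n^2=q_0(Xw)^2\le\|w\|_H^2+CJ^2\delta_0 .
\]
Part (a) follows by homogeneity.

(b) Put $P_j=0$ and $E=X_{S_j}$, and obtain $M_j$ from Lemma~\ref{lem:mv}. Let $D=E-M_j$, and let $\sigma_i=\pm1$ record whether $i\in S_{j+1}$. The contraction principle~\cite{LT} and the bounded differences inequality give, with high probability,
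\[
\sup_{w\in\B}\Big|\sum_{i\in S_j}\sigma_i(Dw)_i^2\Big|\lesssim\G(D)+\sqrt{n_j}\lesssim n_j/\sqrt k .
\]
So the first inequality in \eqref{eq:half} holds with $\delta_0\lesssim1/\sqrt k$, and the rest of the proof is unchanged. Reading $S_J$ takes $\lesssim k$ products.
\end{proof}

\subsection{Implementation Issues}

The sketch is linear and non-adaptive, and it treats each example separately. It can be collected in one pass, or from many machines at once. After that the method touches the data only through $Xw$ and $X^\top\alpha$.

We do not give a polynomial time decoder, since the seminorms in Lemma~\ref{lem:struct} are built from exponentially large nets. The proximal step in the metric $H$ needs no access to the data, but it may be harder than a Euclidean one. Theorem~\ref{thm:main} is a statement about information complexity.

\section{Lower Bounds}\label{sec:low}

The first result shows that the rates $1/T$ and $1/T^2$ are optimal up to logarithmic factors.

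\begin{theorem}\label{thm:low}
For every $T$ there are a norm, a regularizer and dimensions $n,d\le\mathrm{poly}(T)$ with the following property. Every randomized algorithm using $T$ rounds has, on some $X\in\K_n$ and with probability at least $1/2$, error at least $c/T$ for the absolute loss. For the square loss the bound is $c/T^2$.
\end{theorem}

The second shows that no deterministic primal dual gradient method can match Theorem~\ref{thm:main}. In particular, randomization improves the exponent for matrix-vector methods.

\begin{theorem}\label{thm:det}
For every $T\ge2$ there are a norm and dimensions $n,d\le\mathrm{poly}(T)$ with the following property, where $R$ is the indicator of $\B$. Every deterministic algorithm using $T$ matrix-vector rounds has, on some $X\in\K_n$, error at least $c/\sqrt{T\log T}$ for the absolute loss. For the square loss the bound is $c/T$.
\end{theorem}

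\section{Conclusions}

For bounded linear predictions, the rates $1/T$ for non-smooth losses and $1/T^2$ for smooth losses need no geometric assumption. They hold in every norm up to logarithmic factors, and no better exponents hold for all norms and regularizers. Two questions remain. For randomized methods limited to matrix-vector products, we have only placed the best non-smooth exponent between $3/4$ and $1$. We also do not know whether the metric can be decoded in polynomial time, given an oracle for the norm.

\appendix

\section{Proof of Lemma~\ref{lem:struct}}

We first show that a short sketch determines the value of any one test. This bounds a convexified packing number of $\T_m$. We convert that bound into nets, and chain the nets.

For $G\in\R^{q\times m}$ and $B\in\T_m$ define
\[
\mathrm{err}_B(G)=\max_{D\in\K_m}\big|q^{-1}\ip{GD}{GB}-\ip DB\big| .
\]

\begin{lemma}\label{lem:test}
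If $G$ is standard Gaussian, then $\E\,\mathrm{err}_B(G)\le3m/\sqrt q$.
\end{lemma}
\begin{proof}
Let $G_i$ be the columns of $G$ and $\mathbf e_i$ the standard basis of $\R^m$. Then
\[
\mathrm{err}_B(G)=\sum_i\|B^\top(G^\top G_i/q-\mathbf e_i)\|.
\]
Given $G_i$, the coordinates of $G^\top G_i/q$ other than $i$ are independent centered Gaussians with standard deviation $\|G_i\|_2/q$. By Jensen's inequality they contribute at most $\E\|G_i\|_2/q\le q^{-1/2}$ to the expectation of term $i$. Coordinate $i$ contributes at most $\E|\,\|G_i\|_2^2/q-1|\le\sqrt{2/q}$.
\end{proof}

For a seminorm $N$, call a sequence \emph{$\epsilon$-separated} if each term is at $N$-distance more than $\epsilon$ from the convex hull of the earlier terms. We use the seminorms
\[
N_r(B)=\max\{\ip DB:\ D\in\K_m,\ \|D\|_F\le r\}.
\]

\begin{lemma}\label{lem:pack}
For $0<\epsilon\le m$, a sequence in $\T_m$ that is $\epsilon$-separated for $N_r$ has length at most $(10m/\epsilon)\exp(Cm^2r^2/\epsilon^4)$.
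\end{lemma}
\begin{proof}
Let $(B_l)$ be a finite such sequence. By the minimax theorem there are $D_l\in\K_m$ with $\|D_l\|_F\le r$ and $\ip{D_l}{B_l-B_{l'}}>\epsilon$ for all $l'<l$. Put $q=\lceil(200m/\epsilon)^2\rceil$ and let $G$ have independent Gaussian rows $g_1,\dots,g_q$. Call $l$ good if
\[
\mathrm{err}_{B_l}(G)\le30m/\sqrt q,\qquad q^{-1}\textstyle\sum_j\|B_l^\top g_j\|^2\le10,\qquad\|GD_l\|_F^2\le10qr^2 .
\]
Each condition fails with probability at most $1/10$. So we can fix $G$ such that at least half of the indices are good.

On $q\times d$ matrices use the norm $|Z|=(q^{-1}\sum_j\|z_j\|_*^2)^{1/2}$. Its Gaussian mean is at most $1$ by (F2). By (F3), the good matrices $GD_l$ fall into $\exp(Cqr^2/\epsilon^2)$ classes of diameter at most $\epsilon/20$. For good $l'<l$ in one class,
\[
|\ip{D_l-D_{l'}}{B_{l'}}|\le\sqrt{10}\,\epsilon/20+60m/\sqrt q<\epsilon/2 .
\]
Hence $\ip{D_l}{B_l}>\ip{D_{l'}}{B_{l'}}+\epsilon/2$. These numbers lie in $[-m,m]$, so a class has at most $5m/\epsilon$ members.
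\end{proof}

\begin{lemma}\label{lem:cover}
Let $\T$ be a compact convex subset of the Frobenius unit ball, and let $N\le r\|\cdot\|_F$ be a seminorm with $r\ge\epsilon$. If all $\epsilon$-separated sequences in $\T$ have length at most $M$, then $\T$ has an $N$-net of radius $(s+1)\epsilon$ and size at most $M^{4s}$, where $s=\lceil\log_2(r/\epsilon)\rceil$.
\end{lemma}
\begin{proof}
Let $\mathcal C\subset\T$ be convex and contained in a Frobenius ball of radius $\rho$. A maximal separated sequence in $\mathcal C$ spans a polytope $P\subset\mathcal C$ with at most $M$ vertices. Every point of $\mathcal C$ is within $N$-distance $\epsilon$ of $P$.

Write a point of $P$ as the mean of a random vertex, as in Maurey's argument. The average of four independent copies has mean square error at most $\rho^2/4$. So $P$ is covered by $M^4$ convex subsets of $\mathcal C$, each contained in a ball of radius $\rho/2$.

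Apply this step $s$ times, starting from $\T$. Every point of $\T$ is then within $N$-distance $s\epsilon$ of one of at most $M^{4s}$ balls of radius $2^{-s}$. Their centers form the net.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:struct}]
Put $\epsilon=\sqrt{\lambda m}$.

\emph{Trimming.} Let $B\in\T_m$ have singular value decomposition $U\Sigma V^\top$, and put $O=UV^\top$. The vector $O^\top g$ is Gaussian with covariance at most $I$. By (F2) and Cauchy--Schwarz,
\[
\operatorname{tr}\Sigma=\E\ip{O^\top g}{B^\top g}\le1 .
\]
In particular $\|B\|_F\le1$. Let $\Pi$ project onto the top $\lfloor\lambda\rfloor$ left singular vectors, and put $B'=(I-\Pi)B$. Then $B'\in\T_m$ by Jensen's inequality, and $\|B'\|_F^2\le1/\lambda$. Each row of $D\in\K_m$ satisfies $\|Bd_i\|_2^2=\E\ip{d_i}{B^\top g}^2\le1$. Therefore
\begin{equation}\label{eq:trim}
\ip D{B-B'}=\operatorname{tr}(\Pi BD^\top)\le\sqrt\lambda\,\|BD^\top\|_F\le\epsilon .
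\end{equation}

\emph{Nets.} Put $r_j=2^j\lambda\sqrt m$ for $0\le j\le j_*:=\lceil\log_2(2b)\rceil$. Then $N_{r_0}(B')\le\epsilon$, so we set $\mathcal N_0=\{0\}$. Note that $m^2r_j^2/\epsilon^4=4^jm$. For $j\ge1$, Lemmas~\ref{lem:pack} and~\ref{lem:cover} thus give an $N_{r_j}$-net $\mathcal N_j$ of $\T_m$ with $\log|\mathcal N_j|\lesssim4^jm$. All these nets have a common radius $\epsilon'$ with $\epsilon\le\epsilon'\lesssim\epsilon$.

\emph{Chaining.} The formula for the support function of an intersection gives
\[
N_r(Z)=\min\Big\{\sum_i\|u_i\|+r\|V\|_F:\ Z=U+V\Big\},
\]
where the $u_i$ are the rows of $U$. Consider the pairs $(Z,Z')\in\mathcal N_j\times\mathcal N_{j-1}$ with $N_{r_{j-1}}(Z-Z')\le2\epsilon'$. For each of them fix one decomposition $Z-Z'=U+V$ with $\sum_i\|u_i\|\le2\epsilon'$ and $\|V\|_F\le2\epsilon'/r_{j-1}$. Let $\mathcal V_j$ be the set of these $V$, and define
\[
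\Phi_{m,\lambda}(D)=\sum_{j=1}^{j_*}\max_{V\in\mathcal V_j}|\ip DV| .
\]

Given $B'$, choose $Z_j\in\mathcal N_j$ with $N_{r_j}(B'-Z_j)\le\epsilon'$. Since $N_r$ increases with $r$, each $(Z_j,Z_{j-1})$ is one of the pairs above. Every $D\in\K_m$ has $\|D\|_F\le b\sqrt m\le r_{j_*}$. Telescoping gives
\[
\ip D{B'}\le(2j_*+1)\epsilon'+\Phi_{m,\lambda}(D).
\]
With \eqref{eq:trim} and \eqref{eq:K} this proves (a).

For $V\in\mathcal V_j$, the variable $\ip\Xi V$ is Gaussian with standard deviation at most $4\epsilon'/(2^j\sqrt m)$. Also $\log|\mathcal V_j|\lesssim4^jm$. By a union bound, all $j_*$ maxima are $\lesssim\epsilon$ except with probability $e^{-Cm\ell}$. This proves (b).
\end{proof}

\section{Proof of Lemma~\ref{lem:half}}

Let $V=D\B$. If $V$ $\tau$-shatters $F$, then matching the signs of $g$ gives $\G(D_F)\ge\sqrt{2/\pi}\,\tau|F|$. Hence $|F|\le2\nu/\tau^2$. By (F5), the $\ell_\infty$ entropy of $V$ at scale $\tau\ge1/n$ is $\lesssim\nu/\tau^2$.

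Let $\sigma_i=\pm1$ record whether $i\in S$. For $s\ge1$, consider the process $\sum_i\sigma_iv_i^2$ on $V_s=\{v\in V:\|v\|_2^2\le s\}$. Its increments are subgaussian for the metric $2\sqrt s\,\|v-v'\|_\infty$. Changing $v$ by $1/n$ in $\ell_\infty$ changes the process by at most $12$. Dudley's inequality in its tail form, stopped at scale $1/n$, gives with high probability
\[
\sup_{v\in V_s}\Big|\sum_i\sigma_iv_i^2\Big|\lesssim\sqrt{s\nu}.
\]
Choose $s\lesssim\nu$ so that this bound is at most $\eta s/2$. If $v\in V$ has $\|v\|_2^2\ge s$, then $\sqrt s\,v/\|v\|_2\in V_s$. Hence
\[
2\sum_{i\in S}v_i^2=\|v\|_2^2+\sum_i\sigma_iv_i^2\ge(1-\eta/2)\|v\|_2^2 ,
\]
which implies the claim for $v$. For $\|v\|_2^2<s$ the claim is trivial. \qed

\section{Proof of Lemma~\ref{lem:mv}}

This is an algorithmic form of Lemma~\ref{lem:cover}. Put $\epsilon=6\kappa m/\sqrt k$ and $\rho_s=2^{-s}b\sqrt m$. We maintain a known compact convex set $\mathcal C_s\subset\K_m$ that lies in a Frobenius ball of radius $\rho_s$. We also maintain that it contains some unknown $A_s$ with $\G(A-A_s)\le s\epsilon$. Initially $\mathcal C_0=\K_m$ and $A_0=A$.

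In one trial, draw a $k\times m$ Gaussian matrix $G$ and measure $GA$. By a fixed measurable rule, select a pair
\[
(M,M')\in\K_m\times\mathcal C_s\quad\text{with}\quad GM=GA,\quad \G(M-M')\le s\epsilon .
\]
Such a pair exists, namely $(A,A_s)$. For each fixed test $B$, Lemma~\ref{lem:test} gives
\[
\ip{A-\E M}B\le2\,\E\,\mathrm{err}_B(G)\le6m/\sqrt k .
\]
By \eqref{eq:K}, $\G(A-\E M)\le\epsilon$. So $A_{s+1}:=\E M'$ lies in $\mathcal C_s$ and satisfies $\G(A-A_{s+1})\le(s+1)\epsilon$, by convexity.

Run $C\ell$ independent trials and average their outputs $M'$. By Hoeffding's inequality in Hilbert space, the average is within $\rho_s/2$ of $A_{s+1}$ with high probability. Let $\mathcal C_{s+1}$ be the intersection of $\mathcal C_s$ with the ball of that radius around the average.

After $s\le C\ell$ stages we have $2\rho_s\le\epsilon$. Since $\G\le\|\cdot\|_F$ by (F2), any $M\in\mathcal C_s$ satisfies $\G(A-M)\le(s+1)\epsilon$. \qed

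\section{Proof of Theorem~\ref{thm:low}}

We encode pointer chasing~\cite{NW}, and hide each pointer by the soft covering property of a random code~\cite{HV}. We may assume that $L=T+1$ exceeds a large constant, and we fix the random seed of the algorithm. Put
\[
m=L^{19},\qquad\gamma=L^{-2},\qquad\eta=L^{-3},\qquad U=\exp(L^{14}).
\]
Let $\mu$ be the standard Gaussian measure conditioned on $[-1,1]^m$, and let $\sigma^2$ be the variance of one coordinate.

\paragraph{The code}
For each $j\in[m]$, let $\mathcal C_j$ consist of $\lceil U^3\rceil$ independent samples from $\mu$. We fix a choice with two properties.
\begin{enumerate}
\item[(i)] All codewords satisfy $|\ip v{v'}/(\sigma^2m)-\mathbf 1_{v=v'}|\le\gamma$.
\item[(ii)] For every $j$ and every quadratic polynomial $P$, the averages of $\min(e^P,U)$ over $\mathcal C_j$ and over $\mu$ differ by at most $L^{-3}$.
\end{enumerate}
Both hold with probability $1-o(1)$. For (i), there are $\exp(O(L^{14}))$ pairs, and each fails with probability at most $2\exp(-cL^{15})$. For (ii), the functions form a class of pseudo-dimension $O(m^2)$. The expected uniform deviation for each $j$ is therefore $O(Um/U^{3/2})$.

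\paragraph{The instance}
The variables are $p_1,\dots,p_L$ and $z_1,\dots,z_{L+1}$ in $\R^m$. The norm is the maximum of all $\|p_t\|_\infty$ and $\|z_t\|_1$. The regularizer is the indicator of the constraints
\[
z_1=\mathbf e_1,\qquad (p_t,z_{t+1})\in\operatorname{conv}\{(v,\mathbf e_j):\ j\in[m],\ v\in\mathcal C_j\}\quad(t\le L).
\]
There are $L$ blocks of $m$ examples, all with label zero. The predictions in block $t$ are $(V_t+\eta W_t)z_t-p_t$, where $W_t$ is an $m\times m$ standard Gaussian matrix.

Let $j_1=1$, and let $I=(j_2,\dots,j_{L+1})$ have independent uniform entries in $[m]$. Under the law $\mathbb P_k$, column $j_t$ of $V_t$ is uniform in $\mathcal C_{j_{t+1}}$ for $t\le k$. All other columns are independent samples from $\mu$. The hard distribution is $\mathbb P_L$.

With probability $1-o(1)$, all entries of $\eta W_t$ are at most $\gamma$ in absolute value, and each planted column $v$ satisfies $|\ip v{v'}|\le\gamma\sigma^2m$ for the other columns $v'$ of its block. The examples then have dual norm at most $3$, so we divide $X$ by $3$ at the end. Following the pointers gives a feasible point whose predictions are at most $\gamma$ in absolute value.

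For any feasible point, pair the predictions in block $t$ with the planted column. By (i), their mean absolute value is at least $\sigma^2(z_t(j_t)-z_{t+1}(j_{t+1}))-3\gamma$. The mean absolute prediction over all blocks is thus at least
\begin{equation}\label{eq:chain}
\sigma^2\big(1-z_{L+1}(j_{L+1})\big)/L-3\gamma .
\end{equation}

\paragraph{Hiding one pointer}
We may take the measurements to be orthonormal functionals of $(V_t+\eta W_t)_t$. There are at most $4L^2m$ of them. Each answer is a linear function of $(V_t)_t$ plus fresh $N(0,\eta^2)$ noise. The \emph{energy} spent on a column is the sum of the squared norms of the restrictions of the functionals to it.

Fix all columns but one, called $v$, and stop the algorithm before the energy on $v$ exceeds $L^5$. We claim that the stopped transcripts for $v\sim\mu$ and for $v$ uniform in $\mathcal C_j$ are within $3L^{-3}$ in total variation.

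Let $v\sim\mu$. Every posterior of $v$ is $1$-strongly log-concave, so its covariance is at most the identity by the Brascamp--Lieb inequality~\cite{BL}. An answer of energy $a$ thus carries at most $a/(2\eta^2)$ nats, and the transcript carries at most $L^{11}$. Let $\rho$ be the density of the final posterior with respect to $\mu$. It is the exponential of a quadratic polynomial. We have $\E\log\rho(v)\le L^{11}$, and the negative part of $\log\rho(v)$ has mean at most $1$. So $\Pr(\rho(v)>U)\le2L^{-3}$.

The likelihood ratio of the two transcripts is the average of $\rho$ over $\mathcal C_j$. By (ii), their distance is at most
\[
\E\Big[1-\int\min(\rho,U)\,d\mu\Big]+L^{-3}\le\Pr(\rho(v)>U)+L^{-3}\le3L^{-3}.
\]

\paragraph{Hiding the last pointer}
Let $\Pi_k$ be the transcript of $k$ rounds. Let $\Delta_k$ be the total variation distance between the laws of $(I,\Pi_{k-1})$ under $\mathbb P_{k-1}$ and $\mathbb P_k$. Then $\Delta_1=0$.

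Consider the event that the first $k$ rounds spend energy more than $L^5$ on column $j_{k+1}$ of $V_{k+1}$. It is determined by $(I,\Pi_{k-1})$. Under $\mathbb P_{k-1}$ the index $j_{k+1}$ is independent of the transcript, so the event has probability at most $4L^{-3}$. Under $\mathbb P_k$ its probability is at most $\Delta_k+4L^{-3}$. Apply the claim conditionally on $I$ and the other columns. This gives $\Delta_{k+1}\le\Delta_k+7L^{-3}$, and so $\Delta_L\le7L^{-2}$.

Under $\mathbb P_{L-1}$ the output is independent of $j_{L+1}$. Under $\mathbb P_L$, a feasible output therefore has $z_{L+1}(j_{L+1})>1/2$ with probability at most $2/m+\Delta_L=o(1)$. Now \eqref{eq:chain} gives error $c/L$ for the absolute loss, and Jensen's inequality gives $c/L^2$ for the square loss. Averaging over the seed yields a fixed hard matrix. \qed

\section{Proof of Theorem~\ref{thm:det}}

We place Nemirovski's chain~\cite{Nem92} along a path of a tree. We may assume that $L=T+1$ is large. Take a tree of depth $L$ in which every internal node has $L^8$ children. Assign unit vectors to the nodes, with pairwise inner products at most $L^{-8}$ in absolute value. Random vectors in dimension $d=O(L^{17}\log L)$ suffice. For a path $P$ from the root to a leaf, let $w_P$ be the sum of its $L$ vectors below the root. Let $\B$ be the convex hull of all $\pm w_P$ and the Euclidean ball of radius $1/L$.

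Put $n=4L$, and let $v_1$ be the all-ones vector, which is also the vector of labels. We construct
\[
X=\sum_{t=1}^L(v_t-v_{t+1})\tilde u_t^\top,\qquad v_{L+1}=0 .
\]
Let $(w_t,\alpha_t)$ be the query in round $t$, and treat the output as $w_L$.

On receiving $w_t$, move to a child of the current node whose vector $u_t$ has squared projection at most $2L^{-7}$ on $\operatorname{span}(w_1,\dots,w_t)$. One exists because the Gram matrix of the children has norm at most $2$. Let $\tilde u_t$ be the component of $u_t$ orthogonal to this span.

For $t<L$, choose $v_{t+1}$ orthogonal to $v_1,\dots,v_t$ and $\alpha_1,\dots,\alpha_t$, with $\|v_{t+1}\|_n=1$ and $\|v_{t+1}\|_\infty\le\sqrt2$. To do so, normalize a vertex of the intersection of this subspace with the cube. Such a vertex has at least $n/2$ coordinates equal to $\pm1$. Choose its sign to minimize $\sum_i\cosh(a\sum_{s\le t+1}v_{s,i})$, where $a=\sqrt{\log(2n)/L}$. This sum grows by a factor of at most $e^{a^2}$ per step. Hence $\bar v=\sum_tv_t$ satisfies $\|\bar v\|_\infty\le2\sqrt{L\log(2n)}$.

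By the orthogonality conditions, later choices do not affect earlier answers. If $P$ shares exactly $s$ nodes below the root with the chosen path, then $|\ip{\tilde u_t}{w_P}-\mathbf 1_{t\le s}|\le3L^{-3}$. Therefore
\[
\|Xw_P-(v_1-v_{s+1})\|_\infty\le9L^{-2}.
\]
The rows also have Euclidean norm at most $3L$. So they have dual norm at most $4$, and the chosen path fits the labels to within $9L^{-2}$.

On the other hand, $\ip{Xw_L}{\bar v}_n=\ip{\tilde u_L}{w_L}=0$, while $\ip{v_1}{\bar v}_n=1$. The residual of the output thus has mean absolute value at least $1/\|\bar v\|_\infty$, and mean square at least $1/\|\bar v\|_n^2=1/L$. Dividing $X$ and the labels by $4$ completes the proof. \qed

\end{document}
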